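# A short convergence proof for a hybrid inertial extragradient algorithm for split pseudomonotone equilibrium problems and demicontractive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanjing, Suantai and Cho proved that their hybrid inertial extragradient algorithm converges strongly to the common solution of a split equilibrium problem and a fixed point problem that is nearest to the starting point. They assume that a common solution exists, that the bifunctions are pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in the second variable, and that the mapping $T$ is demicontractive with $T-I$ demiclosed at zero. The step sizes lie in prescribed ranges and the inertial parameters tend to zero. We give a short, self-contained proof of the whole theorem, based on grouping in two ways the four squared distances that define the cutting half-space. The proof does not use subdifferentiability. In place of joint weak continuity, it needs only sequential weak upper semicontinuity in the first variable and lower semicontinuity in the second.

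2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15

*Keywords.* split equilibrium problem, demicontractive mapping, extragradient algorithm, hybrid projection, strong convergence

## 1. Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems. Given a nonempty closed convex subset $C$ of a real Hilbert space and a bifunction $f:C\times C\to\mathbb R$, the *equilibrium problem* asks for a point of

$$EP(f)=\{x\in C: f(x,y)\ge 0\ \text{ for all } y\in C\}. \tag{1}$$

In the *split equilibrium problem*, two such problems, posed in spaces $H_1$ and $H_2$, are linked by a bounded linear operator $A:H_1\to H_2$. Its solution set is

$$\Omega=\{x\in EP(f_1): Ax\in EP(f_2)\}. \tag{2}$$

We are interested in the points of $\Omega$ that also lie in the fixed point set $Fix(T)$ of a mapping $T:H_1\to H_1$.

In 2008, Tran et al. [18] treated a single pseudomonotone problem by the extragradient scheme

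$$\begin{cases} y_n=\operatorname{argmin}\{\frac12\|y-x_n\|^2+\lambda f(x_n,y):y\in C\},\\ x_{n+1}=\operatorname{argmin}\{\frac12\|y-x_n\|^2+\lambda f(y_n,y):y\in C\}.\end{cases} \tag{3}$$

Anh [2] added a nonexpansive mapping and obtained strong convergence by hybrid projections, a device that goes back to Haugazeau [12] (see also [3]). He [13] studied the split problem for monotone bifunctions, and Dinh et al. [8] allowed the first bifunction to be pseudomonotone. Dong et al. [9] combined hybrid projections with inertia, and López et al. [16] introduced step sizes for split feasibility problems that do not involve $\|A\|$.

In 2023, Hanjing, Suantai and Cho [11] combined these techniques for two pseudomonotone Lipschitz-type bifunctions and a demicontractive mapping. Under continuity and parameter conditions recalled below, their Theorem 3.6 gives strong convergence to the projection of the starting point onto $Fix(T)\cap\Omega\neq\emptyset$. Theirs is the only proof of this theorem that we know. It uses four quoted lemmas and four further lemmas, followed by thirty-five numbered displays, mostly devoted to sending the residuals to zero one at a time.

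In this paper, we prove the same theorem for the same algorithm by a shorter argument. Inertia breaks each iteration into two moves, from $x_n$ to $w_n$ and from $s_n$ to $u_n$. The cutting half-space turns out to be the set where

$$g_n(p)=\|x_n-p\|^2-\|w_n-p\|^2+\|s_n-p\|^2-\|u_n-p\|^2$$

is nonnegative. Pairing $x_n$ with $w_n$ and $s_n$ with $u_n$ shows that, at a solution, $g_n$ dominates the residuals. Pairing $x_n$ with $u_n$ and $s_n$ with $w_n$ shows that $g_n$ tends to zero there. So the residuals vanish together, and a single weak cluster point finishes the proof.

The individual estimates are known, and we reprove each one that we use. The extragradient estimate comes from [2, 18]. Its use with an arbitrary test point, under upper semicontinuity, is familiar from later work such as [10, 15]. The estimate for demicontractive mappings goes back to Hicks and Kubicek [14]. Adding up the decreases of distance along a composition is an idea of Bruck and Reich [5], developed for quasi-nonexpansive and Landweber operators by Cegielski et al. [6, 7]. Our treatment of the projection step adapts Haugazeau's argument, for which see Alotaibi et al. [1, Proposition 2.1 and Remark 2.2]. Our contribution is the arrangement. It needs no theorem on products of operators, no abstract weak-to-strong principle, and no proof that the solution set is closed and convex.

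## 2. Preliminaries

In this section, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. If a set $S$ has a unique point nearest to $x$, that point is denoted by $P_S(x)$.

We take only the following textbook facts for granted (see [4]). Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and bounded linear operators preserve weak convergence. If $\varphi:C\to\mathbb R$ is convex and lower semicontinuous and $a\in H$, then $\frac12\|\cdot-a\|^2+\varphi$ has a unique minimizer on $C$. For $\varphi=0$, this minimizer is $P_C(a)$.

**Definition 2.1.** Let $k\in[0,1)$. A mapping $T:H\to H$ with $Fix(T)\ne\emptyset$ is *$k$-demicontractive* if

$$\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2,\quad \forall x\in H,\ q\in Fix(T).$$

We call $T-I$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ together imply $Tx=x$.

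We impose the following conditions on a bifunction $f:C\times C\to\mathbb R$, for all $x,y,z\in C$:

(B1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$ (*pseudomonotonicity*);

(B2) $f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2$ with constants $c_1,c_2>0$ (*Lipschitz type*);

(B3) $f(x,\cdot)$ is convex and lower semicontinuous;

(B4) $\limsup_n f(x_n,y)\le f(x,y)$ whenever $x_n\in C$ and $x_n\rightharpoonup x$.

The hypotheses in [11] are (B1), (B2), convexity and subdifferentiability of $f(x,\cdot)$, and joint sequential weak continuity of $f$. They imply (B1)–(B4).

For $a,b,p\in H$, we measure how much a move from $a$ to $b$ approaches $p$ by

$$[a,b]_p:=\|a-p\|^2-\|b-p\|^2=2\langle a-b,a-p\rangle-\|a-b\|^2. \tag{4}$$

This is a continuous affine function of $p$, and $[a,b]_p+[b,c]_p=[a,c]_p$. Moreover, $[a_n,b_n]_{p_n}\to0$ whenever $a_n-b_n\to0$ and $\{a_n\}$, $\{p_n\}$ are bounded.

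**Lemma 2.2.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. For $x,p\in H_1$, $t\in H_2$, $\gamma\in\mathbb R$ and $r=Ax-t$,*

$$[x,\,x-\gamma A^*r]_p=\gamma\big([Ax,t]_{Ap}+\|r\|^2\big)-\gamma^2\|A^*r\|^2. \tag{5}$$

*Proof.* By (4), both sides equal $2\gamma\langle r,Ax-Ap\rangle-\gamma^2\|A^*r\|^2$. □

The next lemma is the standard three-point inequality.

**Lemma 2.3.** *If $\varphi:C\to\mathbb R$ is convex and $b$ minimizes $\frac12\|\cdot-a\|^2+\varphi$ on $C$, then*

$$[a,b]_p\ge\|a-b\|^2+2\big(\varphi(b)-\varphi(p)\big),\quad\forall p\in C. \tag{6}$$

*Proof.* For $0<\tau\le1$, comparing $b$ with $b+\tau(p-b)$ and using convexity gives

$$\varphi(b)-\varphi(p)\le\langle a-b,b-p\rangle+\tfrac\tau2\|p-b\|^2.$$

Let $\tau\to0$ and note that $2\langle a-b,b-p\rangle=[a,b]_p-\|a-b\|^2$. □

## 3. Main Results

From now on, $C_1$ and $C_2$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and the standing assumptions are:

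- $T:H_1\to H_1$ is $k$-demicontractive and $T-I$ is demiclosed at zero;
- $A:H_1\to H_2$ is bounded and linear;
- $f_1$ satisfies (B1)–(B4) on $C_1$ with constants $c_1,c_2$;
- $f_2$ satisfies (B1)–(B4) on $C_2$ with constants $b_1,b_2$;
- $F:=Fix(T)\cap\Omega\ne\emptyset$.

The algorithm performs the same operation in both spaces: a projection followed by one step of (3). For a bifunction $f$ on $C\subseteq H$, call $(h,v,z,w)$ a *block with step $\lambda$* if $h\in H$ and

$$\begin{cases} v=P_C(h),\\ z=\operatorname{argmin}\{\frac12\|y-v\|^2+\lambda f(v,y):y\in C\},\\ w=\operatorname{argmin}\{\frac12\|y-v\|^2+\lambda f(z,y):y\in C\}.\end{cases} \tag{7}$$

**Lemma 3.1.** *Let $f$ satisfy* (B1)–(B4), *let $q\in EP(f)$, and let $J$ be a compact subinterval of $\big(0,\min\{\frac1{2c_1},\frac1{2c_2}\}\big)$. Put $\delta=1-2\max\{c_1,c_2\}\max J>0$.*

(i) *Every block with step $\lambda\in J$ satisfies*

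$$[h,w]_p+2\lambda f(z,p)\ge\delta\big(\|h-v\|^2+\|v-z\|^2+\|z-w\|^2\big),\quad\forall p\in C. \tag{8}$$

*In particular, $[h,w]_q\ge0$.*

(ii) *Let $(h_n,v_n,z_n,w_n)$ be blocks with steps $\lambda_n\in J$. If $h_n\rightharpoonup\bar h$ and $[h_n,w_n]_q\to0$, then $w_n\rightharpoonup\bar h$ and $\bar h\in EP(f)$.*

*Proof.* (i) Applying (6) to the three lines of (7) gives

$$\begin{aligned} [h,v]_p&\ge\|h-v\|^2,\\ \|v-w\|^2-\|z-w\|^2=[v,z]_w&\ge\|v-z\|^2+2\lambda\big(f(v,z)-f(v,w)\big),\\ [v,w]_p&\ge\|v-w\|^2+2\lambda\big(f(z,w)-f(z,p)\big). \end{aligned}$$

Add these and apply (B2) to $f(v,z)+f(z,w)-f(v,w)$ to obtain (8). Since $f(z,q)\le0$ by (B1), it follows that $[h,w]_q\ge0$.

(ii) By (8) with $p=q$, we have $h_n-z_n\to0$ and $h_n-w_n\to0$. Hence $z_n\rightharpoonup\bar h$, $w_n\rightharpoonup\bar h$ and $\bar h\in C$. For any $p\in C$, (8) now gives $f(z_n,p)\ge-[h_n,w_n]_p/(2\lambda_n)\to0$. Thus $f(\bar h,p)\ge0$ by (B4). □

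We can now state the algorithm of [11]. Its notation is kept, except that we name two intermediate quantities $r_n$ and $h_n$.

**Algorithm 3.1** ([11]). **Initialization.** Fix $x_1=w_0\in H_1$ and parameters $\beta_n,\lambda_n>0$, $\alpha_n\in(0,1)$, $\theta_n\in\mathbb R$. For $n=1,2,\dots$, do the following.

**Step 1.** Compute the block $(Ax_n,P_{C_2}(Ax_n),y_n,t_n)$ for $f_2$ with step $\beta_n$.

**Step 2.** Put $r_n=Ax_n-t_n$ and $h_n=x_n-\gamma_nA^*r_n$, where $\gamma_n\ge0$ and

$$\gamma_n\ge\varepsilon,\qquad 2\gamma_n\|A^*r_n\|^2\le\|r_n\|^2\qquad\text{whenever } r_n\neq0, \tag{9}$$

for some $\varepsilon>0$ independent of $n$. (One admissible choice is $\gamma_n=\varepsilon$ with $2\varepsilon\|A\|^2\le1$.)

**Step 3.** Compute the block $(h_n,v_n,z_n,w_n)$ for $f_1$ with step $\lambda_n$.

**Step 4.** Stop if $Tx_n=x_n$, $y_n=Ax_n$ and $z_n=x_n$.

**Step 5.** Put

$$s_n=w_n+\theta_n(w_n-w_{n-1}),\qquad u_n=(1-\alpha_n)s_n+\alpha_nTs_n,\qquad x_{n+1}=P_{D_n\cap Q_n}(x_1),$$

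where

$$\begin{aligned} D_n&=\{p\in H_1:\|u_n-p\|^2\le\|x_n-p\|^2+2\theta_n\langle w_n-p,w_n-w_{n-1}\rangle+\theta_n^2\|w_n-w_{n-1}\|^2\},\\ Q_n&=\{p\in H_1:\langle x_n-p,x_1-x_n\rangle\ge0\}. \end{aligned}$$

**Theorem 3.2.** *In addition to the standing assumptions, suppose that*

(C1) $\{\beta_n\}\subseteq[a_1,a_2]\subseteq\big(0,\min\{\frac1{2b_1},\frac1{2b_2}\}\big)$;

(C2) $\{\lambda_n\}\subseteq[a_3,a_4]\subseteq\big(0,\min\{\frac1{2c_1},\frac1{2c_2}\}\big)$;

(C3) $\{\alpha_n\}\subseteq[a_5,a_6]\subseteq(0,1-k)$;

(C4) $\theta_n\to0$.

*Then Algorithm 3.1 is well defined and $P_F(x_1)$ exists. The algorithm either stops at $P_F(x_1)$ or generates a sequence $\{x_n\}$ that converges strongly to $P_F(x_1)$.*

*Proof.* The terms containing $\theta_n$ in the definition of $D_n$ add up to $[s_n,w_n]_p$. Hence $D_n=\{p:g_n(p)\ge0\}$, where

$$g_n(p):=[x_n,u_n]_p+[s_n,w_n]_p=[x_n,w_n]_p+[s_n,u_n]_p. \tag{10}$$

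Expanding $\|p-x_1\|^2$ about $x_n$ shows that

$$p\in Q_n\iff\|p-x_n\|^2\le\|p-x_1\|^2-\|x_n-x_1\|^2. \tag{11}$$

*(a) Both sets contain $F$.* Let $q\in F$. By Lemma 3.1(i), $[Ax_n,t_n]_{Aq}\ge0$ and $[h_n,w_n]_q\ge0$. Estimating $[x_n,h_n]_q$ by (5) and (9), and adding $[h_n,w_n]_q$, we get

$$[x_n,w_n]_q\ge\varepsilon[Ax_n,t_n]_{Aq}+\|x_n-h_n\|^2+[h_n,w_n]_q\ge0. \tag{12}$$

(If $r_n=0$, the first inequality is an equality.) Next, $[s_n,Ts_n]_q\ge-k\|s_n-Ts_n\|^2$. So (5), with the identity operator in place of $A$ and $(x,t,\gamma)=(s_n,Ts_n,\alpha_n)$, gives

$$[s_n,u_n]_q\ge\alpha_n(1-k-\alpha_n)\|s_n-Ts_n\|^2\ge a_5(1-k-a_6)\|s_n-Ts_n\|^2. \tag{13}$$

By the second form of (10), $F\subseteq D_n$.

Clearly $F\subseteq Q_1=H_1$. If $F\subseteq Q_n$, then $D_n\cap Q_n$ is nonempty. It is defined by two continuous affine inequalities, so $x_{n+1}$ exists. By (6) with $\varphi=0$ and (11), $F\subseteq D_n\cap Q_n\subseteq Q_{n+1}$. By induction, the algorithm is well defined and $F\subseteq Q_n$ at every iteration. In (b) and (c), we suppose that it does not stop, and we fix $q\in F$.

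*(b) $g_n(q)\to0$.* By (11) with $p=q$ and with $p=x_{n+1}$, the numbers $\|x_n-x_1\|$ are nondecreasing with a finite limit $\rho$, and $x_{n+1}-x_n\to0$. By (12), $\{w_n\}$ is bounded, so $s_n-w_n\to0$ by (C4). Since $x_{n+1}\in D_n$,

$$\|u_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+[s_n,w_n]_{x_{n+1}}\to0.$$

Thus $x_n-u_n\to0$ as well, and the first form of (10) gives $g_n(q)\to0$.

*(c) Convergence.* By (b) and the second form of (10), every term in (12) and (13) tends to zero. Choose a subsequence along which $x_n\rightharpoonup\bar x$. Along it, $Ax_n\rightharpoonup A\bar x$ and $h_n\rightharpoonup\bar x$. Lemma 3.1(ii), applied in each space, gives $\bar x\in\Omega$ and $w_n\rightharpoonup\bar x$. Then $s_n\rightharpoonup\bar x$, and demiclosedness gives $T\bar x=\bar x$.

Hence $\bar x\in F\subseteq Q_n$ for every $n$. Also $\|\bar x-x_1\|\le\rho$, because closed balls are weakly closed. So (11) yields, for the whole sequence,

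$$\|\bar x-x_n\|^2\le\rho^2-\|x_n-x_1\|^2\to0.$$

Letting $n\to\infty$ in (11), we obtain $\|\bar x-x_1\|^2+\|p-\bar x\|^2\le\|p-x_1\|^2$ for all $p\in F$. Thus $\bar x$ is the unique point of $F$ nearest to $x_1$.

*(d) Termination.* Suppose that the test in Step 4 is met. Then $Ax_n=y_n\in C_2$, so the two minimization problems of Step 1 coincide and all four entries of that block equal $Ax_n$. Hence $h_n=x_n=z_n\in C_1$, and likewise all entries of the block in Step 3 equal $x_n$. Now (8) gives $x_n\in\Omega$. So $x_n\in F\subseteq Q_n$, and $x_n=P_F(x_1)$ by (11). □

**Remark 3.3.** Theorem 3.2 contains [11, Theorem 3.6]. The conditions on the bifunctions were compared in Section 2. In [11], it is also assumed that $\theta_n\ge0$ and that $\{\gamma_n\}$ is bounded, and (9) is written as $\varepsilon\le\gamma_n\le\|r_n\|^2/(2\|A^*r_n\|^2)$. This is the same rule, because $r_n\ne0$ forces $A^*r_n\neq0$. Indeed, for $q\in F$,

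$$0\le[Ax_n,t_n]_{Aq}=2\langle A^*r_n,x_n-q\rangle-\|r_n\|^2.$$

The special cases in [11, Corollaries 3.7–3.9] follow by substitution.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, run Algorithm 3.1 without Step 4.*

(i) *If $\theta_n\equiv0$, then $D_n=\{p:\|u_n-p\|\le\|x_n-p\|\}$ and $x_n\to P_F(x_1)$.*

(ii) *If $T=I$, then $u_n=s_n$ and $x_n\to P_\Omega(x_1)$.*

(iii) *If $f_2=0$ and $C_2=H_2$, then $v_n=P_{C_1}(x_n)$ and $x_n\to P_{Fix(T)\cap EP(f_1)}(x_1)$.*

*Proof.* Parts (a)–(c) above never use the failure of the stopping test, so they apply unchanged. In (iii), $t_n=Ax_n$ and hence $h_n=x_n$. □

## 4. Examples

Numerical experiments with the algorithm are reported in [11]. The two examples here concern the hypotheses and play no part in the proof. The first shows that (B1)–(B4) are strictly weaker than the conditions of [11].

**Example 4.1.** Let $H_i=C_i=\ell^2$ for $i=1,2$, let $T=I$, and let $A$ be any bounded linear operator. Put $f_i(x,y)=\langle M_ix,y-x\rangle$, where $M_i$ is an orthogonal projection of infinite rank. The identities

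$$f_i(x,y)+f_i(y,x)=-\|M_i(x-y)\|^2,\qquad f_i(x,y)+f_i(y,z)-f_i(x,z)=\langle M_i(x-y),y-z\rangle$$

give (B1), and (B2) with both constants equal to $\frac12$. Conditions (B3) and (B4) hold because $f_i$ is continuous, affine in $y$ and concave in $x$. So Theorem 3.2 applies, with $F=\ker M_1\cap\ker(M_2A)$.

However, an orthonormal sequence $\{e_n\}$ in the range of $M_i$ satisfies $e_n\rightharpoonup0$ and $f_i(e_n,0)=-1\ne f_i(0,0)$. Thus $f_i$ is not jointly weakly continuous.

Condition (C4) was used only once, to obtain $s_n-w_n\to0$. It cannot be replaced by boundedness of $\{\theta_n\}$.

**Example 4.2.** Let $H_i=C_i=\mathbb R$, $A=I$, $f_1(x,y)=x(y-x)$, $f_2=0$ and $T=0$, so that $F=\{0\}$. Take $x_1=w_0=1$, $\alpha_n=\frac12$ and $\theta_n=16$. Let $\lambda_n=\frac12$ for odd $n$ and $\lambda_n=\frac14$ for even $n$.

As long as $x_n=1$, we have $Q_n=\mathbb R$ and $w_n=1-\lambda_n+\lambda_n^2\in\{\frac34,\frac{13}{16}\}$. Hence $s_n\in\{-\frac{13}4,\frac{29}{16},-\frac14\}$, and in each case

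$$g_n(1)=\tfrac34s_n^2-s_n-(1-w_n)^2>\tfrac14-\tfrac1{16}>0.$$

So $1\in D_n$ and $x_{n+1}=1$. The iterates therefore stay at $1\notin F$.

## 5. Conclusion

We have reproved the strong convergence theorem of Hanjing, Suantai and Cho [11] from textbook facts, under the standing assumptions of Section 3 and (C1)–(C4). The argument is shorter than the original for the following reasons:

(1) Identity (10) shows that $D_n$ is closed and convex, and it reduces the separate residual limits to the single limit $g_n(q)\to0$.

(2) Inequality (8) serves both bifunctions. It gives the decrease of distance, identifies weak limits and justifies the stopping test. Likewise, identity (5) covers both the step involving $A$ and the step involving $T$.

(3) Each projection onto $C_i$ is counted as part of a block, and $\|x_n-h_n\|^2$ is retained in (12). This removes the firm nonexpansiveness argument in [11, (51)–(54)] and the bound on $\{\gamma_n\}$ used there.

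(4) Inequality (11) turns one weak cluster point into the strong limit and shows that it is the nearest solution. Neither the closedness and convexity of $F$ nor the convergence lemma of Martinez-Yanes and Xu [17] is needed.
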